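# RESTORATION IN PLACE OF CONSTRAINT DERIVATIVES: SHARP COMPLEXITY BOUNDS FOR DERIVATIVE-FREE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact restoration methods use the derivatives of the constraints together with a procedure that reduces infeasibility by a factor $r$, moving at most $\beta$ times the infeasibility. We determine how far this procedure can replace the derivatives. Let the constraint function be 1-Lipschitz, possibly nonsmooth, and let the feasible set be a uniformly smooth manifold without boundary, of codimension $m$ in $\mathbb R^n$. Let the objective be smooth and bounded, with gradient norm at most one. Put $\kappa=\beta/(1-r)$ and $B=\max\{1,\kappa\sqrt{1-\varepsilon^2}\}$. A randomized algorithm that sees only restored points and constraint values needs $\Omega(B^m)$ calls, in the worst case, to locate an $\varepsilon$-stationary point when $B>1$. A derivative-free method attains this bound up to a polynomial factor. Its exponential cost is added to the cost of descent, and it disappears if the tangent space at the initial point is known. For feasible sets cut from a box by $m$ linear equations, with $m$ and $\kappa>1$ fixed and exact restoration, the optimal number of calls is $\Theta(n^{\lceil m(1-\kappa^{-2})\rceil})$, provided that $m(1-\kappa^{-2})$ is not an integer. On general polytopes, one equation already forces a number of calls exponential in $n$.

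**Key words.** inexact restoration, derivative-free optimization, approximate projections, oracle complexity, lower bounds

**AMS subject classifications.** 65K05, 90C56, 90C60

## 1. Introduction

We consider constrained optimization problems for which a restoration procedure is available, but neither the derivatives of the objective function nor those of the constraints are.

Inexact restoration (IR) methods [8, 14] alternate between improving feasibility and decreasing the objective on a tangent set. Bueno, Friedlander, Martínez, and Sobral [3] showed that the derivatives of the objective can be dispensed with. Their restoration procedure is arbitrary, provided that it takes $x$ to a point $y$ with

$$\|h(y)\|\le r\|h(x)\|\quad\text{and}\quad\|y-x\|\le\beta\|h(x)\|. \tag{1.1}$$

They point out that their method depends on the Jacobian of $h$, and they close by proposing the case in which some constraint derivatives are missing too.

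If $h$ is smooth and its values are known, the Jacobian can be replaced by interpolation models [1, 6]. The situation is different when restoration is done by a black-box solver that reports only a nonsmooth residual, or no residual at all. One may still hope to recover tangent directions from differences of restored points. We show that this is possible for every $r$ and $\beta$, and we find its cost.

Normalize $h$ to be 1-Lipschitz and the objective to have gradient norm at most one. Put

$$\kappa=\frac{\beta}{1-r},\qquad B=\max\{1,\kappa\sqrt{1-\varepsilon^2}\}. \tag{1.2}$$

When the feasible set is a smooth manifold without boundary, of codimension $m$, the worst-case number of calls needed to locate an $\varepsilon$-stationary point is $B^m$, up to a polynomial factor (Theorems 4.1 and 5.1). Hence the accuracy $\sqrt{1-\kappa^{-2}}$ is attainable at polynomial cost, while every better accuracy has a cost exponential in $m$. A single exact tangent space, at the initial point, removes the exponential term (Corollary 4.1). In this sense the constraint derivatives are needed exactly once. Active linear inequalities change the answer, even when they are known to the algorithm (Theorems 6.1 and 6.2).

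Among IR methods, that of Martínez and Sobral [15] avoids tangent sets by minimizing on a relaxed feasible set, and its theory is asymptotic. The complexity bounds of Bueno and Martínez [4] use Jacobians. The closest work concerns projections with a multiplicative error, since repeated restoration is such a projection, with factor $\kappa$. Positive results for factors close to one appear in [9, 11]. Hegde, Indyk, and Schmidt [12] showed that a constant-factor projection can stall iterative hard thresholding by always returning zero, and they added a second oracle to prevent it. Our lower bounds combine their stalling device with the classical idea of hiding a small set from an oracle algorithm [10]. They apply to all algorithms, and the base of the exponential is exact. The recent exponential bounds of Ding and Yuan [5] have a different source, namely a nonsmooth objective, and concern deterministic methods. We are not aware of earlier matching bounds for an arbitrary factor $\kappa$.

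Section 2 presents the model and two lemmas. The algorithm is stated in section 3 and analyzed in section 4. Section 5 proves the matching lower bound, section 6 treats boxes and polytopes, and section 7 discusses the scope of the results.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $P_S$ is the projection on a closed convex set $S$.

For subspaces $V$ and $T$ we write $\operatorname{gap}(V,T)=\max\{\operatorname{dist}(v,T)\mid v\in V,\ \|v\|\le1\}$.

The span of the coordinate vectors $e_i$, $i\in I$, is denoted by $\mathbb R^I$.

## 2. Preliminary background

The problem is

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in Z=\{x\in\Omega\mid h(x)=0\}, \tag{2.1}$$

where $\Omega\subseteq\mathbb R^n$ is a known closed convex set and $h:\Omega\to\mathbb R^p$. A point $x^0\in Z$ is given. The parameters $r\in[0,1)$ and $\beta\ge 1-r$ are known, so that $\kappa\ge1$.

*Assumption A1.* The function $h$ is 1-Lipschitz, and $R:\Omega\to\Omega$ is a Borel map such that $y=R(x)$ satisfies (1.1) for all $x\in\Omega$.

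A *call* at $x\in\Omega$ returns $R(x)$ and $h(x)$. An algorithm chooses its calls adaptively, may be randomized, and works in exact real arithmetic. Evaluations of $f$ are counted separately. Our algorithms never use the values of $h$. Our lower bounds allow these values, and also complete knowledge of $f$.

**Lemma 2.1.** *Under* A1, *the iterates $R^j(x)$ converge to a point $\bar x\in Z$, and*

$$\|R^j(x)-\bar x\|\le\kappa r^j\operatorname{dist}(x,Z),\qquad j=0,1,2,\dots. \tag{2.2}$$

*Proof.* By (1.1), $\|h(R^i(x))\|\le r^i\|h(x)\|$ and $\|R^{i+1}(x)-R^i(x)\|\le\beta r^i\|h(x)\|$. Sum over $i\ge j$ and use $\|h(x)\|\le\operatorname{dist}(x,Z)$. ∎

We will look for tangent directions by sampling a Gaussian vector stretched along the gradient. Such distributions are used in guided evolution strategies [13]. The next estimate is the source of the constant $B$ in the upper bound.

**Lemma 2.2.** *Let $S\ne\{0\}$ be a subspace of codimension $m\ge1$ in a Euclidean space $E$. Let $g\in E$ be a unit vector, $s=\operatorname{dist}(g,S)$, $\lambda>1$, and $\sigma>0$. If $u$ is a centered Gaussian vector in $E$ with covariance $I+\sigma^2gg^T$, then*

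$$\Pr\{\lambda\operatorname{dist}(u,S)<\|u\|\}\ \ge\ \frac{\sqrt{2/\pi}}{\sqrt{(m+4)(1+\sigma^2)}}\left(\max\{1,\lambda s\}+\frac\lambda\sigma\right)^{-m}.$$

*Proof.* Put $\theta=\lambda^2-1$. The event is $\|P_Su\|^2-\theta\|P_{S^\perp}u\|^2>0$. Let $S_1\subseteq S$ be a line containing $P_Sg$. Projecting $u$ on $S_1\oplus S^\perp$ can only decrease this quadratic form, so we may assume that $\dim S=1$.

Choose orthonormal coordinates in which the form has matrix $\operatorname{diag}(1,-\theta,\dots,-\theta)$ and $g=(\sqrt{1-s^2},s,0,\dots,0)$. The product of this matrix and the covariance has the eigenvalue $-\theta$ on the last $m-1$ coordinates. Its leading $2\times2$ block has determinant $-\theta(1+\sigma^2)$ and trace $1-\theta+\sigma^2(1-\lambda^2s^2)$. Thus the eigenvalues of the block are $\theta/\tau$ and $-\tau(1+\sigma^2)$ for some $\tau>0$, and the trace identity reads

$$\sigma^2\tau(1+\tau-\lambda^2s^2)=(\theta-\tau)(1+\tau). \tag{2.3}$$

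If $\tau>\theta$, the two sides have opposite signs. Hence $\tau\le\theta$.

Write $Y=\sqrt{1+\tau}$ and $\Lambda=\max\{1,\lambda s\}$. If $Y>\Lambda$, then (2.3) gives $\sigma(Y^2-\Lambda^2)\le\lambda Y$, and $Y^2-\Lambda^2\ge Y(Y-\Lambda)$. In all cases, therefore,

$$Y\le\Lambda+\lambda/\sigma. \tag{2.4}$$

After diagonalization, the probability is $\Pr\{\xi_0^2>X\}$, where $X=\sum_{i=1}^m b_i\xi_i^2$ and the $\xi_i$ are independent standard normal variables. Here $b_2=\dots=b_m=\tau$ and $b_1=\tau^2(1+\sigma^2)/\theta\le\tau(1+\sigma^2)$.

Birnbaum's inequality [2] implies that $\Pr\{\xi_0^2>x\}\ge\sqrt{2/\pi}\,e^{-x/2}(x+4)^{-1/2}$ for $x\ge0$. Rescaling the Gaussian integral and applying Jensen's inequality, we get

$$\mathbb E\frac{e^{-X/2}}{\sqrt{X+4}}=\prod_{i=1}^m(1+b_i)^{-1/2}\ \mathbb E\left(4+\sum_{i=1}^m\frac{b_i\xi_i^2}{1+b_i}\right)^{-1/2}\ge\frac{Y^{-m}}{\sqrt{(1+\sigma^2)(m+4)}}.$$

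The result follows from (2.4). ∎

## 3. IR algorithm without constraint derivatives

In sections 3 and 4 we take $\Omega=\mathbb R^n$ and suppose that $Z$ is a manifold of codimension $m$. The algorithm carries a subspace $V_k$ of nearly tangent directions. It tries to enlarge this subspace only when the subspace contains no good descent direction.

Given tolerances $\varepsilon,\delta\in(0,1)$ and a failure probability $\rho\in(0,1)$, define

$$\nu=\frac\kappa B,\qquad a=\frac13\min\left\{\varepsilon,\frac1{\nu\sqrt n}\right\},\qquad\alpha=\frac a{4\kappa},\qquad t=\min\left\{\delta,\frac{a^2}{100\kappa n}\right\}, \tag{3.1}$$

$$N=\lceil80\,m^{3/2}\nu B^m\ln(n/\rho)\rceil. \tag{3.2}$$

Let $J$ be the smallest positive integer with $\kappa r^J\le t^2$, and let $\Pi=R^J$. The *probe* at $y$ along a unit vector $u$ is

$$D_y(u)=\frac{\Pi(y+tu)-y}{t}.$$

**Algorithm 1.** *Set $y^0=x^0$, $V_0=\{0\}$, and $k\leftarrow0$.*

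**Step 1.** *Update of the tangent directions.*
Take an orthonormal basis $\{u_i\}$ of $V_k$ and let $W$ be the span of the probes $D_{y^k}(u_i)$.

**Step 2.** *Gradient estimate.*
Compute the forward-difference gradient of $f$ at $y^k$ with increment $t$. Let $g$ be its projection on the unit ball.

**Step 3.** *Descent and restoration.*
If $\|P_Wg\|\ge a$, set

$$w=-P_Wg/\|P_Wg\|,\qquad y^{k+1}=\Pi(y^k+\alpha w),\qquad V_{k+1}=W,$$

increase $k$ by one, and go to Step 1.

**Step 4.** *Exploration.*
Let $\hat g=P_{W^\perp}g/\|P_{W^\perp}g\|$, with $\hat g=0$ if the denominator vanishes. Perform up to $N$ independent trials. In each trial, draw a centered Gaussian vector in $W^\perp$ with covariance $I+(m\nu)^2\hat g\hat g^T$, normalize it to a unit vector $u$, and compute $v=D_{y^k}(u)$. The trial is successful if

$$\|v-u\|\le1-\frac1{4m}. \tag{3.3}$$

At the first success, set $y^{k+1}=y^k$ and $V_{k+1}=W+\mathbb Rv$, increase $k$ by one, and go to Step 1. If all the trials fail, stop and return $y^k$.

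*Remarks.*

1. We have $\nu=\min\{\kappa,(1-\varepsilon^2)^{-1/2}\}\ge1$. In particular, $\nu<1.2$ when $\varepsilon\le1/2$.
2. We have $J\le1+\ln(\kappa/t^2)/(1-r)$, and $J=1$ when $r=0$.
3. Restoration may undo a trial step completely. Test (3.3) certifies that the restored step retains a component outside $W$.

## 4. Convergence

We first state the assumptions on the feasible set and on the objective.

*Assumption A2.* $\Omega=\mathbb R^n$, and $Z$ is a $C^1$ manifold without boundary, of dimension $d=n-m$, with $1\le m<n$. Its tangent spaces $T_z$ satisfy, for all $z,z'\in Z$ and $v\in T_z$,

$$\operatorname{dist}(z'-z,T_z)\le\|z'-z\|^2,\qquad\operatorname{dist}(z+v,Z)\le\|v\|^2,\qquad\|P_{T_z}-P_{T_{z'}}\|\le\|z-z'\|. \tag{4.1}$$

*Assumption A3.* The gradient of $f$ exists and is 1-Lipschitz, $\|\nabla f\|\le1$, and $\sup_Zf-\inf_Zf\le\Delta$.

A compact $C^2$ manifold without boundary satisfies (4.1) with some factor $L$ on the right-hand sides. Multiplying $x$, $f$, and $h$ by a common constant removes this factor and normalizes the Lipschitz constant of $\nabla f$. This rescales $\Delta$ and $\delta$ but leaves $r$, $\beta$, and $\varepsilon$ unchanged.

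We say that $x$ is an *$(\varepsilon,\delta)$-solution* if there exists $z\in Z$ such that

$$\|x-z\|\le\delta\quad\text{and}\quad\|P_{T_z}\nabla f(z)\|\le\varepsilon.$$

For smooth equations with independent gradients, the second quantity is the gradient projection residual used in [3].

Put $\omega=14\sqrt n\,t$. The definitions (3.1) give

$$a\le\frac1{3\sqrt n},\qquad3\kappa t\le\frac1{4n},\qquad\omega\le\frac{a^2}{7\kappa\sqrt n}\le\frac{4\alpha}{21}\le\frac a{21},\qquad t\le\frac\alpha{70}. \tag{4.2}$$

**Lemma 4.1.** *Assume* A1 *and* A2. *Let $z\in Z$, $\|y-z\|\le t^2$, $\|u\|=1$, and $v=D_y(u)$. Then*

$$\|v-u\|\le\kappa\operatorname{dist}(u,T_z)+\frac1{4n}. \tag{4.3}$$

*Moreover, if $\|v\|\le2$, then $\operatorname{dist}(v,T_z)\le7t$.*

*Proof.* Let $x=y+tu$. The second inequality in (4.1), applied to $tP_{T_z}u$, gives

$$\operatorname{dist}(x,Z)\le t\operatorname{dist}(u,T_z)+2t^2\le1.$$

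By Lemma 2.1, $\|\bar x-x\|\le\kappa\operatorname{dist}(x,Z)$ and $\|\Pi(x)-\bar x\|\le t^2$. Since $v-u=(\Pi(x)-x)/t$, we obtain $\|v-u\|\le\kappa\operatorname{dist}(u,T_z)+3\kappa t$, and (4.3) follows.

We also have $\|\bar x-z-tv\|\le2t^2$. If $\|v\|\le2$, then $\|\bar x-z\|\le2.2t$. The first inequality in (4.1) now yields $\operatorname{dist}(tv,T_z)\le(2.2t)^2+2t^2\le7t^2$. ∎

The second assertion does not involve $\kappa$. This is what prevents errors from accumulating as the tangent directions are carried along the manifold.

**Lemma 4.2.** *Assume* A1–A3. *There are points $z^k\in Z$ such that, at every iteration,*

$$\|y^k-z^k\|\le t^2,\qquad\operatorname{gap}(V_k,T_{z^k})\le\frac1{4\kappa\sqrt n}, \tag{4.4}$$

$$\dim W=\dim V_k,\qquad\operatorname{gap}(W,T_{z^k})\le\omega,\qquad\|g-\nabla f(z^k)\|\le\omega. \tag{4.5}$$

*A descent step gives $f(z^{k+1})\le f(z^k)-a^2/(8\kappa)$. A successful exploration gives $z^{k+1}=z^k$ and $\dim V_{k+1}=\dim V_k+1$.*

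*Proof.* With $z^0=x^0$, (4.4) holds for $k=0$. Suppose that it holds for $k$, and write $y=y^k$, $z=z^k$, and $T=T_z$.

By (4.3) and (4.4), the probes $v_i$ of Step 1 satisfy $\|v_i-u_i\|\le1/(2\sqrt n)$. Hence, by Lemma 4.1, every coefficient vector $b$ satisfies

$$\Big\|\sum b_iv_i\Big\|\ge\frac{\|b\|}2,\qquad\operatorname{dist}\Big(\sum b_iv_i,T\Big)\le7\sqrt n\,t\|b\|.$$

This proves the first two assertions of (4.5). The difference gradient is within $\sqrt n\,t/2+t^2\le\omega$ of $\nabla f(z)$, and projection on the unit ball does not increase this distance. So (4.5) holds.

Consider a descent step. Let $x=y+\alpha w$ and define $z^{k+1}=\bar x$. By (4.1), (4.2), and (4.5),

$$\operatorname{dist}(x,Z)\le t^2+\alpha\omega+\alpha^2\le1.2\alpha^2.$$

Lemma 2.1 gives $\|y^{k+1}-z^{k+1}\|\le t^2$ and

$$\|z^{k+1}-(z+\alpha w)\|\le1.2\kappa\alpha^2+t^2\le0.31a\alpha.$$

Therefore, by A3,

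$$f(z^{k+1})-f(z)\le-a\alpha+\omega\alpha+\frac{\alpha^2}2+0.31a\alpha\le-\frac{a\alpha}2=-\frac{a^2}{8\kappa}.$$

Since $\|z^{k+1}-z\|\le2\alpha$, the third inequality in (4.1) gives

$$\operatorname{gap}(W,T_{z^{k+1}})\le\omega+2\alpha\le\frac{1/63+1/6}{\kappa\sqrt n}.$$

Thus (4.4) holds for $k+1$.

Finally, consider a successful exploration and define $z^{k+1}=z$. By (3.3), $\|v\|\le2$ and $u^Tv\ge1/(4m)$. Since $u\perp W$, the dimension increases by one. Let $w'+bv$, with $w'\in W$ and $b\in\mathbb R$, be a unit vector of $V_{k+1}$. Its inner product with $u$ shows that $|b|\le4m$, and so $\|w'\|\le9m$. Its distance to $T$ is then at most

$$9m\omega+28mt\le11m\omega\le\frac{11}{63\kappa\sqrt n}.$$

Again (4.4) holds for $k+1$. ∎

Next we show that exploration is unlikely to fail away from stationary points.

**Lemma 4.3.** *Assume* A1–A3. *Suppose that Step 4 is reached and that $\|P_{T_{z^k}}\nabla f(z^k)\|>\varepsilon$. Then $\dim W<d$, and each trial succeeds with probability at least $1/(80m^{3/2}\nu B^m)$, conditionally on the past.*

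*Proof.* Let $T=T_{z^k}$ and $S=T\cap W^\perp$. Then $T$ is the orthogonal sum of $S$ and $P_TW$. By (4.5), $P_T$ is injective on $W$. Hence $\dim S=d-\dim W$, and $S$ has codimension $m$ in $W^\perp$.

Every unit vector of $P_TW$ is within $2\omega$ of a unit vector of $W$. Since $\|P_Wg\|<a$ and $\|g\|\le1$, the component of $g$ in $P_TW$ has norm at most $a+2\omega$. By (4.2) and (4.5),

$$\|P_Sg\|^2\ge(\varepsilon-\omega)^2-(a+2\omega)^2\ge\varepsilon^2-2a^2>0.$$

In particular, $\dim W<d$ and $\hat g\ne0$. Since $\|P_S\hat g\|\ge\|P_Sg\|$, the number $s=\operatorname{dist}(\hat g,S)$ satisfies

$$\kappa^2s^2\le B^2+2\kappa^2a^2\le B^2(1+1/m).$$

Apply Lemma 2.2 with $E=W^\perp$, $\sigma=m\nu$, and $\lambda=\kappa/(1-\frac1{2m})$. We have $1<\lambda/\kappa\le1+1/m$ and $\kappa/\sigma=B/m$. Consequently,

$$\left(\max\{1,\lambda s\}+\frac\lambda\sigma\right)^m\le B^m\left(1+\frac1m\right)^m\left(1+\frac2m\right)^m\le e^3B^m.$$

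Also, $\sqrt{(m+4)(1+\sigma^2)}\le\sqrt{10}\,m^{3/2}\nu$ and $e^3\sqrt{5\pi}<80$. So, with at least the stated probability,

$$\kappa\operatorname{dist}(u,T)\le\kappa\operatorname{dist}(u,S)<1-\frac1{2m}.$$

By (4.3), this implies (3.3). ∎

**Theorem 4.1.** *Assume* A1–A3. *Algorithm 1 stops after at most*

$$K=n+72\kappa\Delta\max\{\varepsilon^{-2},\nu^2n\}$$

*iterations. It uses at most $(n+1)K$ values of $f$ and at most $Jn(K+N)$ calls. With probability at least $1-\rho$, it returns an $(\varepsilon,\delta)$-solution.*

*Proof.* By Lemma 4.2, there are at most $8\kappa\Delta/a^2$ descent steps. The dimension of $V_k$ never decreases, and (4.4) implies that it never exceeds $d$. Thus Step 4 is executed at most $d+1\le n$ times in the whole run. Outside Step 4, an iteration evaluates $\Pi$ at most $n$ times. This gives the three counts.

By Lemma 4.3 and (3.2), an exploration at which $\|P_{T_{z^k}}\nabla f(z^k)\|>\varepsilon$ stops the algorithm with conditional probability at most $\rho/n$. A union bound and the inequality $\|y^k-z^k\|\le t^2\le\delta$ complete the proof. ∎

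**Corollary 4.1.** *Assume* A1–A3, *and suppose that $T_{x^0}$ is known. With $V_0=T_{x^0}$ and $N=0$, Algorithm 1 is deterministic and returns an $(\varepsilon,\delta)$-solution after at most $JnK$ calls.*

*Proof.* Condition (4.4) still holds for $k=0$, so Lemma 4.2 applies and $\dim W=d$ at every iteration. By the first assertion of Lemma 4.3, Step 4 can be reached only when the residual is at most $\varepsilon$. ∎

## 5. Lower bound

We now prove that the factor $B^m$ cannot be avoided. The restoration procedure will pretend, whenever (1.1) allows it, that the feasible set is a smaller set $Z_0$.

Let $Z_0\subseteq Z\subseteq\Omega$ be closed convex sets with $x^0\in Z_0$. We say that $x\in\Omega$ *exposes* $Z$ if

$$\kappa\operatorname{dist}(x,Z)<\operatorname{dist}(x,Z_0).$$

Define

$$h_Z(x)=\min\left\{\operatorname{dist}(x,Z),\frac{\operatorname{dist}(x,Z_0)}\kappa\right\},\qquad R_Z(x)=\begin{cases}rx+(1-r)P_Z(x)&\text{if }x\text{ exposes }Z,\\ rx+(1-r)P_{Z_0}(x)&\text{otherwise.}\end{cases} \tag{5.1}$$

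**Lemma 5.1.** *Let $\kappa>1$. The pair* (5.1) *satisfies* A1, *and its feasible set is $Z$. Fix $\Omega$, $f$, $x^0$, and $Z_0$, and let $Z$ be random. Suppose that each fixed $x\in\Omega$ exposes $Z$ with probability at most $\eta$. Then an algorithm that makes at most $Q$ calls returns a point within $1/(2\kappa)$ of*

$$\{z\in Z\mid\operatorname{dist}(z,Z_0)\ge1\}$$

*with probability at most $(Q+1)\eta$.*

*Proof.* The function $h_Z$ is 1-Lipschitz and vanishes exactly on $Z$. The map $R_Z$ multiplies by $r$ a term that attains the minimum in (5.1), so $h_Z(R_Z(x))\le rh_Z(x)$. The length of the step is $(1-r)h_Z(x)$ in the first case and $(1-r)\kappa h_Z(x)$ in the second. Both are at most $\beta h_Z(x)$.

We may suppose that the output lies in $\Omega$, since projecting it on $\Omega$ does not increase its distance to any feasible point. A successful output $x$ exposes $Z$, because

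$$\kappa\operatorname{dist}(x,Z)\le\frac12<1-\frac1{2\kappa}\le\operatorname{dist}(x,Z_0).$$

Fix the random choices of the algorithm. Run it for at most $Q$ calls with the answers $\operatorname{dist}(x,Z_0)/\kappa$ and $rx+(1-r)P_{Z_0}(x)$. Including the output, this produces at most $Q+1$ points, which do not depend on $Z$. If none of them exposes $Z$, the true run coincides with this one and is unsuccessful. The result follows by a union bound and by averaging over the random choices. ∎

**Theorem 5.1.** *Let $1\le m<n$, $0<\varepsilon<1$, $B>1$, and $\delta\le1/(2\kappa)$. For every randomized algorithm that makes at most $Q$ calls, there is a problem satisfying* A1–A3, *with $\Delta=3$, on which it returns an $(\varepsilon,\delta)$-solution with probability at most*

$$(Q+1)B^{-m}.$$

*The feasible set is a linear subspace, and the objective does not depend on the algorithm.*

*Proof.* Write $x=(x',x'')\in\mathbb R^{m+1}\times\mathbb R^{n-m-1}$. Let $w$ be uniform on the spherical cap

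$$C=\{w\in\mathbb R^{m+1}\mid\|w\|=1,\ w_1>\varepsilon\},$$

and put

$$x^0=0,\qquad Z_0=\{0\}\times\mathbb R^{n-m-1},\qquad Z=\mathbb Rw\times\mathbb R^{n-m-1}.$$

Let $f(x)=-\varphi(x_1)$, where $\varphi'(s)=\min\{1,\max\{0,2-|s|\}\}$. Assumptions A2 and A3 hold with $\Delta=3$. The residual at $z\in Z$ equals $\varphi'(z_1)w_1$. If it is at most $\varepsilon$, then $|z_1|>1$, and so $\operatorname{dist}(z,Z_0)>1$. By Lemma 5.1, it suffices to show that a fixed $x$ exposes $Z$ with probability at most $B^{-m}$.

The area of a cap of angular radius $\arcsin s$ on the unit sphere of $\mathbb R^{m+1}$ is

$$\mu(s)=c_m\int_0^s\frac{\tau^{m-1}\,d\tau}{\sqrt{1-\tau^2}}=c_ms^m\int_0^1\frac{\tau^{m-1}\,d\tau}{\sqrt{1-s^2\tau^2}},$$

where $c_m$ depends only on $m$. Thus $\mu(s)/s^m$ is increasing.

If $x$ exposes $Z$, then $x'\ne0$ and $w\in C'\cup(-C')$, where $C'$ is the cap of radius $\arcsin(1/\kappa)$ centered at $x'/\|x'\|$. Since $C$ and $-C$ are disjoint, symmetry shows that $C\cap(C'\cup(-C'))$ has area at most $\mu(1/\kappa)$. As $1/\kappa<\sqrt{1-\varepsilon^2}$, the probability is at most

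$$\frac{\mu(1/\kappa)}{\mu(\sqrt{1-\varepsilon^2})}\le\left(\kappa\sqrt{1-\varepsilon^2}\right)^{-m}=B^{-m}.\qquad∎$$

**Corollary 5.1.** *Fix $r$, $\beta$, $\varepsilon\in(0,1)$, $\delta\in(0,1/(2\kappa)]$, and $\Delta\ge3$. Let $Q(n,m)$ be the least number of calls with which some algorithm finds an $(\varepsilon,\delta)$-solution, with probability at least $2/3$, on every problem satisfying* A1–A3. *Then*

$$\tfrac23B^m-1\le Q(n,m)\le c_0n^3B^m,$$

*where $c_0$ does not depend on $n$ or $m$. In particular, $Q(n,m)$ is polynomially bounded if and only if $\varepsilon\ge\sqrt{1-\kappa^{-2}}$.*

*Proof.* The lower bound is trivial if $B=1$ and follows from Theorem 5.1 otherwise. For the upper bound, apply Theorem 4.1 with $\rho=1/3$, noting that $J=O(\log n)$, $K=O(n)$, and $N=O(n^{3/2}B^m\log n)$. ∎

*Remarks.*

1. Theorem 5.1 has a version with a bounded polytope, as in [3]. Take $\Omega=[-1,1]^n$ and $f(x)=-x_1$, and intersect $Z$ and $Z_0$ with $\Omega$. Exposure becomes no more likely. The KKT residual exceeds $\varepsilon$ unless a bound on $x'$ is active, so Lemma 5.1 applies again.
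2. By convexity, $R_Z$ also satisfies (1.1) for the function $\operatorname{dist}(\cdot,Z)$. In Theorem 5.1 this function is $\|Ax\|$, for a matrix $A$ with $m$ orthonormal rows. If calls return only restored points, the lower bound therefore holds for perfectly conditioned linear constraints.
3. Suppose that gradients are available for all but $q\ge1$ of the $m$ independent constraints. Then the exponent is $q$, at least for $r=0$. For the lower bound, use Theorem 5.1 in codimension $q$ and append $m-q$ variables constrained to vanish. For the upper bound, let $E\supseteq T_{y^k}$ be the null space of the available gradients, and use $E\cap W^\perp$ instead of $W^\perp$ in Step 4. The subspace $S$ of Lemma 4.3 has codimension $q$ there, so $B^q$ can replace $B^m$ in (3.2).

## 6. Active linear inequalities

For fixed $m$ and $\kappa$, the cost in Corollary 5.1 is at most cubic in $n$. This is no longer true when the boundary of $\Omega$ is involved, even if all the constraints are linear.

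In this section $\Omega$ is a known bounded polytope and

$$Z=\{x\in\Omega\mid Ax=b\}, \tag{6.1}$$

where $A\in\mathbb R^{m\times n}$ and $b$ are unknown. Access to $Z$ is through an arbitrary pair $(h,R)$ that satisfies A1 and has feasible set $Z$. We fix $\kappa>1$ and write

$$c=\sqrt{1-\kappa^{-2}}.$$

An algorithm *solves* a problem with linear objective if, with probability at least $2/3$, it returns a point within $1/(2\kappa)$ of a minimizer.

The upper bounds assume that $r=0$. They determine $Z$ exactly, after which no further calls are needed. Both use the following procedure.

Let $C(x)$ be the tangent cone of $\Omega$ at $x$. We keep a point $x\in Z$ and a subspace $V\subseteq C(x)\cap\ker A$, initially $x^0$ and $\{0\}$. From $\Omega$ we can compute $s>0$ such that $x+sv\in\Omega$ for all $v\in C(x)$ with $\|v\|\le1$. To *test* a unit vector $u\in C(x)\cap V^\perp$, compute

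$$v=\frac{R(x+su)-x}s\in C(x)\cap\ker A.$$

The test succeeds if $v\notin V$. In that case we replace $V$ by $V+\mathbb Rv$ and $x$ by $x+sv/2$. The inequalities active at the new point are those active at both $x$ and $x+sv$, so the inclusion $V\subseteq C(x)\cap\ker A$ is preserved. There are at most $n$ successes. When the inclusion is an equality, $Z=(x+V)\cap\Omega$.

Fix a mesh size $\gamma\in(0,1)$. To *scan* a subspace $U\subseteq V^\perp$, test the points of a $\gamma$-net of the unit vectors of $U\cap C(x)$, stopping at the first success. This takes at most $(3/\gamma)^{\dim U}$ calls.

**Lemma 6.1.** *Let $r=0$. The scan of $U$ succeeds if there is a unit vector $w\in C(x)\cap\ker A$ with $P_Uw\in C(x)$ and $\|P_Uw\|>c+\gamma$.*

*Proof.* Some point $u$ of the net satisfies $u^Tw>c$. The point $x+s(u^Tw)w$ is feasible, and its distance to $x+su$ is less than $s/\kappa$. By (2.2), the test of $u$ gives $\|v-u\|<1=\operatorname{dist}(u,V)$. Hence $v\notin V$. ∎

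For the lower bounds we use Lemma 5.1 with $Z_0=\{0\}$ and with $Z$ a segment issuing from the origin along a unit vector $w$. In this situation,

$$x\text{ exposes }Z\quad\Longrightarrow\quad x^Tw>c\|x\|. \tag{6.2}$$

**Theorem 6.1.** *Fix $m\ge1$ and $\kappa>1$, and let $\Omega=[0,1]^n$. As $n\to\infty$, solving all problems* (6.1) *with linear objective requires at least a constant times $n^{\lceil mc^2\rceil}$ calls. If $r=0$, a deterministic algorithm determines $Z$ with $O(n^{\lfloor mc^2\rfloor+1})$ calls. The exponents coincide unless $mc^2$ is an integer.*

*Proof.* We begin with the lower bound. Let $S$ be a uniformly random $m$-element subset of $\{1,\dots,n\}$, with indicator vector $\mathbf 1_S$. Impose $m-1$ equations that make the coordinates in $S$ equal, and the equation $\sum_{i\notin S}x_i=0$. Then $Z$ is the segment from $0$ to $\mathbf 1_S$, and $\mathbf 1_S$ is the only minimizer of $f(x)=-\sum_ix_i$.

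Let $\ell=\lceil mc^2\rceil$. Since $\ell-1<mc^2$, there is $\zeta>0$, independent of $n$, with

$$\sqrt{\ell-1}+m\zeta\le c\sqrt m.$$

A unit vector $u$ has at most $\zeta^{-2}$ coordinates larger than $\zeta$. If $S$ contains fewer than $\ell$ of them, then $u^T\mathbf 1_S\le c\sqrt m$. By (6.2), a fixed point therefore exposes $Z$ with probability at most $\zeta^{-2\ell}(m/n)^\ell$. Lemma 5.1 gives the lower bound.

For the upper bound, let $\ell=\lfloor mc^2\rfloor+1\le m$ and choose $\gamma$ with $c+\gamma<\sqrt{\ell/m}$. After reflecting some coordinates, we may assume that all coordinates of $x^0$ are less than one. This remains true of $x$. Define

$$F=\{i\mid x_i>0\},\qquad W=\mathbb R^F\cap V^\perp,\qquad G=A(\mathbb R^F).$$

Then $C(x)=\{v\mid v_i\ge0\text{ for }i\notin F\}$ and $V\subseteq\mathbb R^F$. Both $F$ and the unknown subspace $G$ can only grow. The algorithm marks some indices outside $F$, initially none, and proceeds as follows.

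(i) Scan a subspace of $W$ of dimension $\min\{\dim W,m+1\}$. On success, repeat (i). On failure, erase all marks if $\dim W$ is larger than at the previous failure of (i), and go to (ii).

(ii) If some $i\notin F$ is unmarked, scan $W+\mathbb Re_i$, mark $i$ if the scan fails, and return to (i). Otherwise go to (iii).

(iii) If $F$ contains all indices, stop. Otherwise fix $j\notin F$ and scan $W+\mathbb R^{I\cup\{j\}}$ for every set $I$ of at most $\ell$ indices outside $F$. At the first success, return to (i). If there is none, stop.

Let us count the calls. By Lemma 6.1, a failure in (i) means that the scanned subspace contains no nonzero vector of $\ker A$. That subspace then has dimension at most $m$, so it is all of $W$. Consequently,

$$V=\mathbb R^F\cap\ker A\quad\text{and}\quad\dim W=\dim G. \tag{6.3}$$

Thus marks are erased exactly when $G$ has grown, which happens at most $m$ times. So (i) and (ii) account for $O(mn)$ scans.

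If $Ae_i\in G$, then $W+e_i$ meets $\ker A$ and the scan in (ii) succeeds. Hence, on entering (iii), $Ae_i\notin G$ for all $i\notin F$. By (6.3), a success in (iii) brings a new index into $F$, and therefore enlarges $G$. It follows that (iii) is executed at most $m+1$ times. Each scan takes a number of calls depending only on $m$ and $\kappa$, so the total is $O(n^\ell)$.

It remains to prove that $V=C(x)\cap\ker A$ at termination. Suppose otherwise. By (6.3), there is a nonzero $z\ge0$, supported outside $F$, with $Az\in G$. We claim that $z$ can be chosen with at most $m$ nonzero coordinates other than the $j$th.

Take $z$ with minimal support. The linear relations among the corresponding columns of $A$, taken modulo $G$, form a one-dimensional space, since otherwise the support could be reduced. So the support has at most $m+1$ elements, and the claim is clear unless it has exactly $m+1$. In that case these columns span $\mathbb R^m/G$. Since they satisfy a relation with positive coefficients, they span it positively. By Carathéodory's theorem, $-Ae_j$ is a nonnegative combination of at most $m$ of them, modulo $G$. This proves the claim.

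Since $G=A(W)$, we can add a vector of $W$ to $z$ and normalize to get a unit vector $w\in C(x)\cap\ker A$. Let $I$ index the $\ell$ largest coordinates of $w$ outside $F\cup\{j\}$, or all of them if there are fewer. For $U=W+\mathbb R^{I\cup\{j\}}$ we have $P_Uw\in C(x)$ and $\|P_Uw\|^2\ge\ell/m$. By Lemma 6.1, this scan in (iii) would have succeeded, a contradiction. ∎

The exponent increases in steps with $\kappa$. It reaches $m$, the exponent of enumerating all bases of $A$, as soon as $\kappa>\sqrt m$. General polytopes are harder still.

**Theorem 6.2.** *Fix $\kappa>1$. For each $n\ge2$ there is a polytope $\Omega\subset\mathbb R^n$ with $2n-1$ facets such that solving all problems* (6.1) *with $m=1$ and linear objective requires at least*

$$\tfrac23\,e^{(n-1)c^2/8}-1$$

*calls. If $r=0$, then $2^{O(n)}$ calls suffice to determine $Z$, for every polytope and every $m$.*

*Proof.* For $\xi\in\{-1,1\}^{n-1}$ define the unit vector

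$$w_\xi=\left(\frac c2,\ \sqrt{\frac{1-c^2/4}{n-1}}\ \xi\right).$$

Let $\Omega$ be the convex hull of these vectors and the origin. It is a pyramid over a cube, so it has $2n-1$ facets. Each segment $Z=[0,w_\xi]$ is an edge, and hence the intersection of $\Omega$ with one hyperplane. The only minimizer of $f(x)=-x_1$ on $Z$ is $w_\xi$.

Take $\xi$ uniformly at random. If $x$ exposes $Z$ and $x/\|x\|=(u_1,u')$, then (6.2) implies that $\xi^Tu'>c\sqrt{n-1}/2$. Hoeffding's inequality states that $\Pr\{\xi^Tu'>s\}\le e^{-s^2/2}$ for $\|u'\|\le1$ and $s\ge0$. So the exposure probability is at most $e^{-(n-1)c^2/8}$, and Lemma 5.1 gives the lower bound.

For the upper bound, take $\gamma<1-c$ and scan $V^\perp$ repeatedly until a scan fails. If $V\ne C(x)\cap\ker A$, this cone contains a unit vector orthogonal to $V$, and the scan succeeds by Lemma 6.1. At most $(n+1)(3/\gamma)^n$ calls are made. ∎

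## 7. Final remarks

The method of [3] accepts any restoration procedure that satisfies (1.1). Our results show that this freedom depends on having derivative information about the constraints. Without it, every fixed $\kappa>1$ leads to a worst-case cost exponential in the codimension, for each accuracy below $\sqrt{1-\kappa^{-2}}$. The values $r=0.99$ and $\beta=1000$ used in [3] correspond, for a 1-Lipschitz constraint function, to $\kappa=10^5$. On smooth manifolds without boundary, on the other hand, one tangent space is enough to make the cost polynomial.

The lower bounds are worst-case statements over admissible restoration procedures. They do not apply when $h$ is smooth and regular and its exact values are available, since finite differences then recover the Jacobian.

Several questions remain open. Corollary 5.1 leaves a polynomial gap, and Theorem 6.1 leaves a factor $n$ when $mc^2$ is an integer. The upper bounds of section 6 require linear equations and exact restoration. We do not know the optimal cost when nonlinear equations and active bounds occur together.
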